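\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{The Prevalence of Full Span among Collections of Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dubey has extended the Shapley value to games in which only some coalitions are feasible, on condition that the feasible coalitions have ``full span''. We determine how restrictive this condition is when the number $n$ of players is large.

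Let each coalition be feasible independently with a fixed probability $0<p<1$. Then full span holds with probability $\exp\left(-(1+o(1))\,p(1-p)2^{n-1}/n\right)$. To this accuracy, the only obstruction is one linear inequality on coalition sizes. Although full span is rare, it is usually close at hand. With probability tending to one, the least number of coalitions that must be added (or deleted) to obtain it is $(1+o(1))\,p(1-p)\binom{n}{\lfloor n/2\rfloor}$, a vanishing fraction of the feasible coalitions.

\textbf{JEL Classification:} C71, C65
\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players, $\mathcal{N}$ the collection of its non-empty subsets, and $\C\subseteq\mathcal{N}$ the collection of coalitions that are able to form. A game is a function $v:\C\longrightarrow\R$. Dubey \cite{Dubey} proposes to solve it by setting up one facility for each $S\in\C$, used by exactly the members of $S$, and pricing the facilities so that each feasible coalition's worth is the cost of all the facilities it uses:
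\begin{equation}
v(T)=\sum_{S\in\C:\,S\cap T\neq\emptyset}\gamma_S\qquad\text{for all }T\in\C.\label{rep}
\end{equation}
Each cost $\gamma_S$ is then shared equally within $S$. For $\C=\mathcal{N}$ this gives the Shapley value \cite{Shapley}.

The recipe applies to all games on $\C$ exactly when the square system (\ref{rep}) is invertible, in which case $\C$ is said to have \emph{full span}. The reach of the extension thus depends on a question that seems not to have been raised: \emph{how many collections have full span, and how far from it are the others?}

The simplest sufficient condition in \cite{Dubey} is that $\C$ be a semi-algebra, i.e., that $\C\cup\{\emptyset\}$ be closed under complementation. Judged by this condition alone, the extension would look quite special. The number of semi-algebras is $2^{2^{n-1}-1}$, roughly the square root of the number of all collections, and a typical collection must lose about half of its members to become one. The truth about full span is very different.

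\bigskip

\textbf{MAIN RESULT: As $n\to\infty$, the number of collections with full span is}
\[
2^{2^n}\exp\left(-(1+o(1))\frac{2^n}{8n}\right).
\]
\textbf{For almost every collection, the least number of coalitions that must be added, or deleted, to obtain full span is $\left(\frac14+o(1)\right)\binom{n}{\lfloor n/2\rfloor}$.}

\bigskip

This is the case $p=1/2$ of Theorems \ref{count} and \ref{distance}. It says that almost no collection has full span, and yet almost every game on curtailed coalitions comes within the scope of the extension once a fraction of order $1/\sqrt n$ of its coalitions is set aside.

The constant $1/8$ has a simple source. Call a feasible coalition \emph{unopposed} if the remaining players cannot form a coalition against it. We show that, under full span, \emph{the unopposed coalitions have average size at most $(n-1)/2$.}\footnote{The empty set is counted as feasible here; see Definition \ref{unopposed}.} Counting the collections that pass this test gives the upper bound. The test is not sufficient for full span. Most of our work goes into showing that all the other obstructions together change only the $o(1)$ term.

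Sections \ref{collections}, \ref{sizetest} and \ref{prevalence} give the definitions and the statements, which are numbered in a single sequence. Section \ref{examples} illustrates the size test. Section \ref{comments} has some comments and Section \ref{literature} discusses earlier work. The proofs are collected in Section \ref{proofs}.

\section{Collections and their Deficiency\label{collections}}

Write $[m]=\{1,\ldots,m\}$ and take $N=[n]$. A \emph{collection} is any\footnote{In \cite{Dubey} the coalitions of $\C$ are also required to cover $N$. It is convenient to drop this. The random collection of Section \ref{prevalence} fails to cover $N$ with probability at most $n(1-p)^{2^{n-1}}$, which is too small to affect Theorem \ref{count}.} $\C\subseteq\mathcal{N}$. Let $A_\C$ be the symmetric matrix, indexed by $\C$, whose $(S,T)$ entry is $1$ if $S\cap T\neq\emptyset$ and $0$ otherwise. Its columns are denoted $w_S$; they are the $MM$-games of \cite{Dubey}.

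\begin{definition}
The \emph{deficiency} of $\C$ is $\df(\C)=|\C|-\rank A_\C$. The collection has \emph{full span} if $\df(\C)=0$.
\end{definition}

Thus $\df(\C)$ is the number of independent linear restrictions that a game must satisfy for (\ref{rep}) to be solvable. It also measures the distance to full span.

\begin{theorem}
\textbf{(Repair)}\label{repair} Any collection $\C$ can be given full span by deleting $\df(\C)$ coalitions, and also by adding $\df(\C)$ coalitions. No smaller total number of additions and deletions will do.
\end{theorem}

\begin{proof}
See Section \ref{proofs}.
\end{proof}

\section{A Size Test\label{sizetest}}

\begin{definition}
\label{unopposed}Put $\C^+=\C\cup\{\emptyset\}$. A set $S\in\C^+$ is \emph{unopposed} if $N\setminus S\notin\C^+$. With $\Un$ denoting the family of unopposed sets, let
\[
\sigma(\C)=\sum_{S\in\Un}\left(n-1-2|S|\right).
\]
We say that $\C$ \emph{passes the size test} if $\sigma(\C)\geq0$.
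\end{definition}

The semi-algebras are the collections with $\Un=\emptyset$. Any other collection passes the test if, and only if, its unopposed sets have average size at most $(n-1)/2$.

\begin{theorem}
\textbf{(Size Test)}\label{test} For every collection, $(n+1)\df(\C)\geq-\sigma(\C)$. In particular, every collection with full span passes the size test.
\end{theorem}

\begin{proof}
See Section \ref{proofs}.
\end{proof}

\section{The Prevalence of Full Span\label{prevalence}}

Fix $0<p<1$ and let $\C_p$ be the random collection that contains each coalition independently with probability $p$. For $p=1/2$ all collections are equally likely. Limits are taken as $n\to\infty$, logarithms are natural, and implied constants depend only on $p$.

\begin{theorem}
\textbf{(Frequency)}\label{count}
\[
\log\Prob\left(\C_p\text{ has full span}\right)=-\left(1+O(n^{-1/7})\right)p(1-p)\,\frac{2^{n-1}}{n}.
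\]
The same formula holds for the probability that $\C_p$ passes the size test.
\end{theorem}

\begin{proof}
See Section \ref{proofs}.
\end{proof}

\begin{theorem}
\textbf{(Distance)}\label{distance} With probability tending to one,
\[
\df(\C_p)=\left(1+O(n^{-1/7})\right)p(1-p)\binom{n}{\lfloor n/2\rfloor}.
\]
\end{theorem}

\begin{proof}
See Section \ref{proofs}.
\end{proof}

By contrast, the number of changes needed to reach a semi-algebra is $|\Un|$, which for $\C_p$ is typically $(1+o(1))p(1-p)2^n$. Passing from semi-algebras to full span therefore saves a factor asymptotic to $\sqrt{\pi n/2}$.

\section{The Size Test: some Examples\label{examples}}

\subsection{Example 1 (A Quorum)}

Start from $\mathcal{N}$ and forbid one or more coalitions, each with fewer than $n/2$ members. The unopposed sets are the complements of the forbidden ones, and all are majorities. Full span is therefore lost, whichever minorities were forbidden.

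\subsection{Example 2 (Two Parties and an Independent)}

Let $\C=\{N,S,T\}$, where the coalitions $S$ and $T$ are disjoint and leave out exactly one player. Then $\det A_\C=-1$ and $\Un=\{S,T\}$. So the bound $(n-1)/2$ is attained.

\subsection{Example 3 (Players on a Line)}

Let $n\geq3$ and let $\C$ consist of the intervals $[i,j]$, i.e., the connected coalitions of a path in the sense of \cite{Myerson}. The unopposed sets are the intervals that contain neither $1$ nor $n$. Their average size is $n/3$, so the test is passed. But each of them satisfies $w_{[i,j]}=w_{[1,j]}+w_{[i,n]}-w_N$, while the other intervals form a semi-algebra. Hence $\df(\C)=\binom{n-1}{2}>0$.

\section{Comments\label{comments}}

(1) \textbf{(The Typical Collection with Full Span)} Fix $\varepsilon>0$. By inequality (\ref{mgf}) below and Theorem \ref{count}, the event $\sigma(\C_p)>\varepsilon2^n$ is of negligible probability compared with full span. By Hoeffding's inequality, so is a deviation of $|\Un|$ or $|\C_p|$ from its mean by $\varepsilon2^n$. Now condition on full span. With probability tending to one, the unopposed sets then have average size $(n-1)/2-o(1)$: the test is only just passed. Since $\sum_{S\in\C^+}(n-2|S|)=\sigma(\C)+|\Un|$, the feasible coalitions have average size $n/2-(1-p)/2+o(1)$. For $p=1/2$, imposing full span shrinks the average coalition by a quarter of a player.

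\medskip

(2) \textbf{(Existence versus Uniqueness)} Full span is necessary for all games to have representations \cite[Theorem 16(i)]{Dubey}. Part (ii) of that theorem asserts that it is also necessary for the representable games to have unambiguous solutions. That part, which we do not use, has exceptions. For $\C=\{1,\,3,\,135,\,145,\,235,\,245\}$ the only linear relation among the $w_S$, up to scale, is $w_{135}-w_{145}-w_{235}+w_{245}=0$, and equal sharing of the costs $1,-1,-1,1$ charges every player $0$.

\medskip

(3) \textbf{(What is not Settled)} Theorems \ref{count} and \ref{distance} are asymptotic, and our constants are too large to say anything about a small number of players. We also do not know how many collections are hierarchical, a condition of \cite{Dubey} that lies between semi-algebras and full span.

\section{Related Literature\label{literature}}

Full span was introduced in \cite{Dubey}, where it is proved for semi-algebras and hierarchies. The matrix $A_\C$ is also the ``connection matrix'' of Knill, who proved it unimodular whenever $\C$ is closed under taking non-empty subsets \cite{Knill}. This is a second source of collections with full span, though it supplies only $2^{o(2^n)}$ of them \cite{Kleitman}. We know of no earlier estimate for the number of invertible $A_\C$, or for the typical rank.

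Our proof passes through inclusion matrices between two layers of subsets. The complete matrices have maximal rank \cite{Gottlieb}. The effect of deleting rows is studied in \cite{Keevash}, \cite{GPS} and \cite{Plaza}, and random rows with sets of fixed size are treated in \cite{GPS}. Splitting such a matrix according to the presence of a player is a standard device there. We need the middle layers, with most of the rows \emph{and} most of the columns deleted at random, and with an error in the rank that is $o(1/n)$ times the size of the layer.

Several tools are borrowed. The size test is a Hall-type counting argument. Lemma \ref{erasure} is the method of Kudekar, Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu and Urbanke \cite{Kudekar} for symmetric codes, with a threshold inequality of Rossignol \cite{Rossignol}. Lemma \ref{invariant} uses the supermodularity argument familiar from the Harder--Narasimhan filtration \cite{HN}. Lemma \ref{bases} is a weighted form of Crapo's partition of the subsets of a matroid into intervals around its bases \cite{Crapo}; the idea of counting a family through the distance to a random point is in \cite{BS}. The main new ingredient is the construction in Proposition \ref{key}.

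\section{Proofs\label{proofs}}

Put $q=p(1-p)\leq1/4$. The letter $c$ denotes a positive constant that depends only on $p$ and may change from line to line. In asymptotic statements $n$ is assumed large.

Let $D$ be the matrix indexed by $\C^+$ whose $(S,T)$ entry is $1$ if $S\cap T=\emptyset$ and $0$ otherwise. Subtracting the row of $\emptyset$ from the other rows leaves a block triangular matrix with diagonal blocks $1$ and $-A_\C$. Hence
\begin{equation}
\df(\C)=\dim\ker D.\label{D}
\end{equation}

\subsection{Proof of Theorem \ref{repair}}

\begin{proof}
Adding a coalition raises the order of $A_\C$ by $1$ and its rank by $0$, $1$ or $2$. So it changes the deficiency by at most $1$, which gives the last assertion. A symmetric matrix has an invertible principal submatrix of order equal to its rank, which gives the first.

Suppose $A_\C\gamma=0$ with $\gamma\neq0$. Since $A_{\mathcal{N}}$ is invertible \cite[Theorem 9]{Dubey}, some coalition $T\notin\C$ has a row that, restricted to $\C$, is not orthogonal to $\gamma$. This row is outside the row space of $A_\C$. By symmetry, adding $T$ raises the rank by $2$ and so lowers the deficiency by $1$. Repeating this gives the second assertion.
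\end{proof}

\subsection{Proof of Theorem \ref{test}}

\begin{proof}
Fix $0\leq k\leq n$. Consider the columns of $D$ that belong to sets of size greater than $k$, or to unopposed sets of size $k$. They vanish outside the rows of sets of size less than $n-k$. By (\ref{D}),
\begin{equation}
\df(\C)\geq\#\{S\in\Un:|S|=k\}+\#\{S\in\C^+:|S|>k\}-\#\{S\in\C^+:|S|<n-k\}.\label{hall}
\end{equation}
Summing over $k$ gives $(n+1)\df(\C)\geq|\Un|+\sum_{S\in\C^+}(2|S|-n)$. Complementary sets cancel in the sum, so the right side equals $-\sigma(\C)$.
\end{proof}

\subsection{Four Lemmas}

Let $L(m,k)$ be the family of $k$-element subsets of $[m]$. For families $\A,\B$ of sets, let $Z(\A,\B)$ be the matrix with columns $S\in\A$ and rows $T\in\B$ whose entry is $1$ if $S\subseteq T$ and $0$ otherwise. Define
\[
g(\A,\B)=|\A|+|\B|-2\rank Z(\A,\B).
\]
Adding or deleting one row or one column changes $g$ by $1$.

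\begin{lemma}
\label{reduction}(i) If $\A=\{S\in\C^+:n\notin S\}$ and $\B=\{N\setminus S:n\in S\in\C\}$, then $\df(\C)\leq g(\A,\B)$.

(ii) For any families $\A,\B$ of subsets of $[m]$, put $X_k=(\A\setminus\B)\cap L(m,k)$ and $Y_k=(\B\setminus\A)\cap L(m,k)$. Then $g(\A,\B)\leq\sum_{k=-1}^{m}g(X_k,Y_{k+1})$.
\end{lemma}

\begin{proof}
(i) Write $Z=Z(\A,\B)$. Listing first the sets without player $n$, we have $D=\left(\begin{smallmatrix}*&Z^{\top}\\Z&0\end{smallmatrix}\right)$. This has rank at least $2\rank Z$; now use (\ref{D}).

(ii) Multiply row $T$ of $Z$ by $\varepsilon^{|T|}$ and column $S$ by $\varepsilon^{-|S|}$. Then divide the rows of $\B\setminus\A$ by $\varepsilon$, and let $\varepsilon\to0$. The rank cannot rise in the limit. A row $T\in\A\cap\B$ tends to the unit vector at column $T$. A row $T\in\B\setminus\A$ tends to the indicator of those $S\subset T$ with $|S|=|T|-1$. So $\rank Z\geq|\A\cap\B|+\sum_k\rank Z(X_k,Y_{k+1})$.
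\end{proof}

Call a subspace of $\R^{L(m,k)}$ \emph{invariant} if it is preserved by all permutations of $[m]$. For $X\subseteq L(m,k)$, regard $\R^X$ as the subspace of vectors that vanish off $X$.

\begin{lemma}
\label{erasure}Let $m$ be large, $0.49m\leq k\leq0.51m$ and $|m-2k|\geq2$. Let $X$ contain the members of $L(m,k)$ independently, each with probability at most $0.26$. Then for every invariant subspace $V$,
\[
\E\dim(V\cap\R^X)\leq
\begin{cases}
m^{-3/2}\binom mk&\text{if }\dim V\leq0.3\binom mk,\\[2pt]
m^{-1/10}\binom mk&\text{if }\dim V\leq0.7\binom mk.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\dim V\leq\theta\binom mk$ with $\theta\in\{0.3,0.7\}$. Let $X_s$ contain each set independently with probability $s$. By monotonicity we may take $X=X_{0.26}$. Fix $S\in L(m,k)$ and let $h(s)$ be the probability that some $f\in V$ with $f(S)\neq0$ vanishes off $X_s\cup\{S\}$. This is an increasing event that depends only on the sets other than $S$. By invariance $h$ does not depend on $S$, so
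\[
\frac{d}{ds}\E\dim(V\cap\R^{X_s})=\binom mk h(s).
\]
It suffices to bound $h(0.26)$. Integrating gives $\int_0^1h\leq\theta$. Since $h$ is non-decreasing,
\begin{equation}
\frac{h(s_0)}{1-h(s_0)}\leq100\qquad\text{at }s_0=0.99-\theta.\label{odds}
\end{equation}
We may assume $h\not\equiv0$, so that the event is non-trivial.

Let $I$ and $I_{\max}$ be $s(1-s)$ times, respectively, the sum and the maximum over $T\neq S$ of the probability that $T$ is pivotal for the event. Russo's formula gives $I=s(1-s)h'(s)$. For any non-trivial event, inequality (15) of \cite{Rossignol} states that
\[
\kappa u\geq\log\frac{1}{(eu)^{2+4/e}I_{\max}},\qquad\text{where }u=\frac{I}{h(1-h)},\quad\kappa=\frac{\log((1-s)/s)}{1-2s}
\]
(with $\kappa=2$ at $s=1/2$). One has $2\leq\kappa\leq1/(2s(1-s))$.

Our event is preserved by the permutations that fix $S$. Their orbits on the other sets have sizes $\binom ki\binom{m-k}{i}$ for $1\leq i\leq\min(k,m-k)$. Each is at least $M=m^2/10$. This is clear for $i=1$. For $i\geq2$ the size is at least $\binom{\max(k,m-k)}{2}$, because $|m-2k|\geq2$. Hence $I_{\max}\leq I/M\leq u/M$. Treating $u\leq\log M$ and $u>\log M$ separately, we get $\kappa u\geq(1-o(1))\log M$, uniformly in $s$. Therefore
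\[
\frac{d}{ds}\log\frac{h}{1-h}=\frac{u}{s(1-s)}\geq2\kappa u\geq(4-o(1))\log m.
\]
With (\ref{odds}) this gives $h(0.26)\leq m^{-4(0.73-\theta)+o(1)}$. The exponent is $-1.72+o(1)$ for $\theta=0.3$ and $-0.12+o(1)$ for $\theta=0.7$.
\end{proof}

\begin{lemma}
\label{invariant}Let $K$ be a random subspace of $\R^{L(m,k)}$, taking finitely many values, whose law is preserved by all permutations of $[m]$. For every $\lambda>0$ there is a non-random invariant subspace $V$ such that

(i) $\E\dim(K\cap V)\geq\E\dim K-\lambda\binom mk$;

(ii) $\E\dim F(K)\geq\lambda\dim F(V)$ for every linear map $F$ defined on $\R^{L(m,k)}$.
\end{lemma}

\begin{proof}
For a subspace $Q$ put $\Phi(Q)=\E\dim(K\cap Q)-\lambda\dim Q$. This function takes finitely many values. Since $K\cap(Q+Q')\supseteq(K\cap Q)+(K\cap Q')$, it satisfies
\[
\Phi(Q)+\Phi(Q')\leq\Phi(Q+Q')+\Phi(Q\cap Q').
\]
So the sum of two maximizers of $\Phi$ is a maximizer. Let $V$ be the largest maximizer; being unique, it is invariant. Comparing $V$ with the whole space gives (i). For (ii), take $Q=\ker F$ and $Q'=V$. As $\Phi(Q\cap V)\leq\Phi(V)$, we get
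\[
\E\dim(K\cap Q)-\lambda\dim Q\leq\Phi(Q+V)\leq\E\dim K-\lambda\dim(Q+V),
\]
which rearranges to (ii).
\end{proof}

Write $H(\nu\,|\,\mu)$ for the relative entropy of $\nu$ with respect to $\mu$.

\begin{lemma}
\label{bases}Consider a finite list of vectors that spans a space of dimension $\rho$. For a sublist $R$ put $\partial(R)=|R|+\rho-2\rank R$. Let $\mu,\nu$ be two laws for $R$, under each of which the vectors are included independently with probabilities in $[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$. Then
\[
-\log\mu(R\text{ is a basis})\leq H(\nu\,|\,\mu)+\varepsilon^{-1}\log(1/\varepsilon)\,\E_\nu\,\partial(R).
\]
\end{lemma}

\begin{proof}
Draw $R$ from $\nu$ and build a basis $B$ by deciding on the vectors in order. Call a step \emph{forced} if all bases compatible with the earlier decisions agree about the current vector. At a forced step do as they do; at any other step copy $R$. Let $f$ be the expected number of forced steps and $\beta$ the law of $B$. By Jensen's inequality and the chain rule for relative entropy,
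\[
-\log\mu(R\text{ is a basis})\leq H(\beta\,|\,\mu)\leq H(\nu\,|\,\mu)+f\log(1/\varepsilon).
\]
Given the past, a forced step disagrees with $R$ with probability at least $\varepsilon$. So $\varepsilon f\leq\E|R\triangle B|$.

Give the $i$th vector weight $2^{-i}$ if it is in $R$ and $-2^{-i}$ otherwise. Then $B$ is the unique basis of maximum weight. It is therefore also produced by the greedy algorithm \cite{Edmonds}, which scans all of $R$ first. Hence $|B\cap R|=\rank R$, i.e., $|R\triangle B|=\partial(R)$.
\end{proof}

\subsection{The Key Proposition}

Set $t=\lceil n^{6/7}\rceil$ and $m_0=n-1-t$. Let $x_0,\ldots,x_{m_0}$ satisfy $|x_j|\leq q\,|m_0-2j|/m_0$. Then $p\pm x_j\in[p^2,1-(1-p)^2]$. Put
\[
a_j=(p+x_j)(1-p+x_j)=q+x_j+x_j^2,\qquad b_j=(p-x_j)(1-p-x_j)=q-x_j+x_j^2,
\]
\[
\Gamma=2^t\sum_{j=-1}^{m_0}\left|a_j\binom{m_0}{j}-b_{j+1}\binom{m_0}{j+1}\right|,
\]
where a product with a vanishing binomial coefficient is $0$.

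\begin{proposition}
\label{key}There is a labeling $\iota$ of the subsets of $[n-1]$, using each label $j\in\{0,\ldots,m_0\}$ exactly $2^t\binom{m_0}{j}$ times, with the following property. If each $S$ is put in $\A$ with probability $p+x_{\iota(S)}$ and in $\B$ with probability $p-x_{\iota(S)}$, all independently, then
\[
\E\,g(\A,\B)\leq\Gamma+O(2^nn^{-8/7}).
\]
\end{proposition}

The plan is to start with $m_0$ players, for whom the matrices of Lemma \ref{reduction}(ii) are made square on average, and to bring in the other $t$ players in batches. Each batch creates many independent copies of the old matrices, and the dependent columns of one copy are partly cured by the dependent rows of another. After each batch we shuffle the players. This keeps the matrices square on average and restores the symmetry needed for Lemmas \ref{erasure} and \ref{invariant}.

\medskip

\begin{proof}
\textbf{Step 1: Labelings.} Define $a_j'\leq a_j$ and $b'_{j+1}\leq b_{j+1}$ by
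\begin{equation}
a_j'\binom{m_0}{j}=b_{j+1}'\binom{m_0}{j+1}=\min\left\{a_j\binom{m_0}{j},\,b_{j+1}\binom{m_0}{j+1}\right\}.\label{balance}
\end{equation}
On subsets of $[m_0]$ take the labeling $\iota(S)=|S|$. Given a random labeling of the subsets of $[m]$, its \emph{extension by $r$ players} is obtained as follows. For each $z\subseteq\{m+1,\ldots,m+r\}$ take an independent copy $\iota_z$ of it. Give $S\cup z$ the label $\iota_z(S)$, for $S\subseteq[m]$. Then permute the $m+r$ players uniformly at random.

After any sequence of extensions, reaching $m$ players, the law of the labeling is preserved by permutations of $[m]$. Also, by Vandermonde's identity, exactly $\binom{m_0}{j}\binom{m-m_0}{k-j}$ sets of size $k$ have label $j$.

Given the labeling, put $S\in L(m,k)$ in $X$ with probability $a'_{\iota(S)}$ and $T\in L(m,k+1)$ in $Y$ with probability $b'_{\iota(T)}$, independently. Call $(X,Y)$ an \emph{$(m,k)$-pair}. By (\ref{balance}) and the count of labels, $\E|X|=\E|Y|$. We can thus define
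\[
d_m(k)=\E\dim\ker Z(X,Y)=\E\dim\ker Z(X,Y)^\top=\tfrac12\,\E\,g(X,Y),
\]
where the expectation includes the labeling.

Call $(m,k)$ \emph{central} if $m_0\leq m\leq n-1$ and $0.495n-(n-1-m)\leq k\leq0.505n$. If $m\geq m_0$ and $(m+r,k)$ is central, then so is $(m,k-i)$ for $0\leq i\leq r$. For central $(m,k)$, since $t=o(n)$, both $k$ and $k+1$ lie in $[0.49m,0.51m]$, and sets of these sizes have labels in $[0.491m_0,0.509m_0]$. So, given the labeling, all inclusion probabilities in an $(m,k)$-pair lie in $[q/2,\,0.26]$.

Say that the random labeling on $m$ players is \emph{$\delta$-good} if $d_m(k)\leq\delta\binom mk$ whenever $(m,k)$ is central. The initial labeling is $1$-good.

\medskip

\textbf{Step 2: The effect of an extension.} The final permutation does not affect ranks, so we ignore it. An $(m+r,k)$-pair then consists of independent $(m,k-|z|)$-pairs $(X_z,Y_z)$, one for each $z$. Its matrix is $\Delta+J$. Here $\Delta$ is block diagonal with blocks $Z_z=Z(X_z,Y_z)$. The block of $J$ from $z$ to $z'$ is zero unless $z'$ is $z$ with one player added, in which case it is the identity matrix of $L(m,k-|z|)$ restricted to columns $X_z$ and rows $Y_{z'}$. The matrix is block triangular, so
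\begin{equation}
d_{m+r}(k)\leq\sum_{i=0}^r\binom ri d_m(k-i).\label{trivial}
\end{equation}
In particular, every extension of a $\delta$-good labeling is $\delta$-good.

To improve on (\ref{trivial}), put $K_z=\ker Z_z$ and $K_z^*=\ker Z_z^\top$. Let $G_z$ be the Moore--Penrose inverse of $Z_z$, and $G$ the block diagonal matrix of the $G_z$. Since $J$ raises $|z|$ by one, $GJ$ is nilpotent. So the compression of $\Delta+J$ from $(\ker\Delta)^\perp$ to the range of $\Delta$ is invertible, with inverse $G-GJG+\cdots$. Taking the Schur complement, $\rank(\Delta+J)-\rank\Delta$ equals the rank of
\[
J-JGJ+JGJGJ-\cdots
\]
as a bilinear form on $\bigoplus K_z\times\bigoplus K_z^*$.

Fix $0\leq l\leq r-2$ and put $j=k-l$. Only the term $JGJ$ leads from $|z|=l$ to $|z'|=l+2$. Call $(z,z')$ an \emph{edge} if $|z|=l$, $|z'|=l+2$ and $z\subset z'$, and write $y,y'$ for the two sets strictly between them. Note that
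\[
K_z\subseteq\R^{L(m,j)},\qquad K^*_{z'}\subseteq\R^{L(m,j-1)},\qquad G_y:\R^{L(m,j)}\longrightarrow\R^{L(m,j-1)},
\]
where $G_y$ is padded with zeros. On $\bigoplus_{|z|=l}\R^{L(m,j)}\times\bigoplus_{|z'|=l+2}\R^{L(m,j-1)}$ define
\[
\Theta(f,f')=\sum_{\text{edges }(z,z')}\left\langle f'_{z'},(G_y+G_{y'})f_z\right\rangle,
\]
and let $\xi$ be the rank of $\Theta$ restricted to $\bigoplus_{|z|=l}K_z\times\bigoplus_{|z'|=l+2}K_{z'}^*$. Up to sign, this restriction is a submatrix of the Schur complement. Hence
\begin{equation}
d_{m+r}(k)\leq\sum_{i=0}^r\binom ri d_m(k-i)-\E\,\xi.\label{improved}
\end{equation}

\medskip

\textbf{Step 3: The gain from one batch.}

\begin{claim}
\label{gain}There is $c_0=c_0(p)\in(0,1)$ with the following property. Suppose the labeling on $m$ players is $\delta$-good, $n^{-4/3}\leq\delta\leq1$, $r=\lceil100\,\delta^{-1/2}\rceil$ and $m+r\leq n-1$. Then its extension by $r$ players is $\delta(1-c_0\delta^{1/4})$-good.
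\end{claim}

To prove the claim, fix a central $(m+r,k)$. We first choose $l$. The numbers $\pi_i=\binom ri\binom{m}{k-i}/\binom{m+r}{k}$ form a hypergeometric law with mean in $[0.49r,0.51r]$ and variance at most $r/4$. By Chebyshev's inequality, some $i_0$ within $\sqrt r$ of the mean has $\pi_{i_0}\geq1/(4\sqrt r)$. As $r\geq100$, we have $i_0+5\leq0.66r$, and so $\pi_{i+1}/\pi_i\geq1/3$ for $i_0\leq i\leq i_0+4$. At most three integers $j$ have $|m-2j|\leq1$ or $|m-2(j-1)|\leq1$. Choose $l\in\{i_0,\ldots,i_0+3\}$ so that $j=k-l$ is none of them. Then Lemma \ref{erasure} applies to the layers $j$ and $j-1$ (conditionally on the labeling), and
\begin{equation}
\min(\pi_l,\pi_{l+2})\geq c\,\delta^{1/4}.\label{pi}
\end{equation}

If $d_m(j)\leq\frac\delta2\binom mj$ or $d_m(j-2)\leq\frac\delta2\binom{m}{j-2}$, then (\ref{trivial}) and (\ref{pi}) already give the required bound on $d_{m+r}(k)$. So assume neither holds. For $|z|=l$ and $|z'|=l+2$ we then have
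\[
\E\dim K_z>\frac\delta2\binom mj,\qquad\E\dim K^*_{z'}>\frac\delta2\binom{m}{j-2}\geq0.45\,\delta\binom{m}{j-1}.
\]

\emph{(a) Two large invariant subspaces.} Apply Lemma \ref{invariant}, with $\lambda=\delta/4$, to the common law of the $K_z$ and to the common law of the $K^*_{z'}$. Call the resulting subspaces $V$ and $V^*$. Since $K_z\subseteq\R^{X_z}$ and $K^*_{z'}\subseteq\R^{Y_{z'}}$, part (i) gives
\[
\E\dim(V\cap\R^{X_z})\geq\frac\delta5\binom mj,\qquad\E\dim(V^*\cap\R^{Y_{z'}})\geq\frac\delta5\binom{m}{j-1}.
\]
As $\delta/5>m^{-3/2}$, the first bound of Lemma \ref{erasure} forces $\dim V>0.3\binom mj$ and $\dim V^*>0.3\binom{m}{j-1}$. The second bound therefore applies to their orthogonal complements, which are also invariant.

\emph{(b) Each edge has large rank on these subspaces.} For a matrix $F$, let $\rho(F)$ be the rank of the form $\langle f',Ff\rangle$ on $V\times V^*$. Let $|y|=l+1$. The coordinate projection of $V$ to $\R^{Y_y}$ has codimension $\dim(V^\perp\cap\R^{Y_y})$, and similarly for $V^*$ and $X_y$. Thus
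\[
\rho(G_y)\geq\rank Z_y-\dim(V^\perp\cap\R^{Y_y})-\dim(V^{*\perp}\cap\R^{X_y}).
\]
The columns $S\in X_y$ with $1\notin S$ and $S\cup\{1\}\in Y_y$, together with the rows $S\cup\{1\}$, form an identity submatrix of $Z_y$. So $\E\rank Z_y\geq(q/2)^2\binom{m-1}{j-1}$, and (a) yields $\E\rho(G_y)\geq c\binom mj$. If $G',G''$ are independent copies of $G_y$, then $2G_y=(G_y+G')+(G_y+G'')-(G'+G'')$. Since rank is subadditive, every edge satisfies
\begin{equation}
\E\,\rho(G_y+G_{y'})\geq\tfrac13\,\E\,\rho(G_y)\geq c\binom mj.\label{edge}
\end{equation}

\emph{(c) Replacing the kernels.} The $K_z$, the $G_y$ and the $K^*_{z'}$ come from different blocks, so they are mutually independent. Condition on all of them except one $K_z$. Then $\xi$ equals a constant plus $\dim F(K_z)$, where $F$ sends a vector to the functional it induces through $\Theta$ on $\bigoplus K^*_{z'}$, modulo the functionals induced by the other summands. By Lemma \ref{invariant}(ii), $\E\,\xi$ does not increase if we replace $K_z$ by an independent subspace that equals $V$ with probability $\lambda$ and $\{0\}$ otherwise. Do this for each $z$ in turn, and then for each $z'$, using $V^*$.

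Call $z$ or $z'$ \emph{active} if its new subspace is non-zero. Call an edge \emph{isolated} if both its ends are active and neither end has another active neighbor. Every vertex lies on at most $r^2/2$ edges, and $\lambda r^2$ is bounded. So an edge is isolated with probability at least $\lambda^2(1-\lambda)^{r^2}\geq c\delta^2$, independently of the $G_y$. The isolated edges give direct summands of the restricted form. There are at least $cr^2\binom rl$ edges, and $r^2\delta\geq1$. Hence, by (\ref{edge}),
\[
\E\,\xi\geq c\,r^2\binom rl\,\delta^2\binom mj\geq c\,\delta\,\pi_l\binom{m+r}{k}.
\]
With (\ref{improved}) and (\ref{pi}), this proves Claim \ref{gain}.

\medskip

\textbf{Step 4: Iteration.} Start from $m=m_0$ and $\delta=1$, and apply Claim \ref{gain} for as long as its hypotheses hold. One application uses $r\leq101\,\delta^{-1/2}$ players and raises $\delta^{-3/4}$ by at least $\frac34c_0\delta^{-1/2}\geq cr$. So at every stage the number of players used is $O(\delta^{-3/4})$. When we stop, either $\delta<n^{-4/3}$, or fewer than $101\,\delta^{-1/2}$ of the $t$ players remain and hence $t=O(\delta^{-3/4})$. In both cases $\delta=O(t^{-4/3})=O(n^{-8/7})$. Bring in any remaining players by one more extension, which preserves $\delta$-goodness.

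The sizes $k$ for which $(n-1,k)$ is not central account for only $O(2^ne^{-cn})$ rows and columns. Therefore $\sum_kd_{n-1}(k)=O(2^nn^{-8/7})$. Fix a realization $\iota$ of the labeling for which the conditional expectations of $g$ for the $(n-1,k)$-pairs add up to $O(2^nn^{-8/7})$.

With this $\iota$, draw $\A$ and $\B$, and form $X_k,Y_k$ as in Lemma \ref{reduction}(ii). A set $S$ lies in $\A\setminus\B$ with probability $a_{\iota(S)}$ and in $\B\setminus\A$ with probability $b_{\iota(S)}$, independently of other sets. Discard members independently at random so as to lower these probabilities to $a'_{\iota(S)}$ and $b'_{\iota(S)}$. Each $(X_k,Y_{k+1})$ then has the law of an $(n-1,k)$-pair given $\iota$. By (\ref{balance}) the expected total number of discards is $\Gamma$, and each changes $g$ by $1$. Lemma \ref{reduction}(ii) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{count}}

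\begin{proof}
By Theorem \ref{test}, it is enough to bound from above the probability of passing the size test, and from below the probability of full span.

\textbf{Upper bound.} The $2^{n-1}$ complementary pairs $\{S,N\setminus S\}$ contribute independently to $\sigma(\C_p)$. Put $s=n-2|S|$. A pair other than $\{\emptyset,N\}$ contributes $s-1$ or $-s-1$, each with probability $q$, and $0$ otherwise. Its factor in $\E\,e^{\sigma(\C_p)/n}$ is thus at most $\exp\left(2q\left(e^{-1/n}\cosh(s/n)-1\right)\right)$. For the pair $\{\emptyset,N\}$ this expression is at least $1$ when $n\geq3$, and the true factor is at most $e$. The average of $\cosh(s/n)$ over all pairs is $\cosh^n(1/n)\leq e^{1/(2n)}$. Hence
\begin{equation}
\log\E\,e^{\sigma(\C_p)/n}\leq1-q2^n\left(1-e^{-1/(2n)}\right)=-\left(1+O(1/n)\right)\frac{q2^{n-1}}{n}.\label{mgf}
\end{equation}
By Markov's inequality the same bound holds for $\log\Prob(\sigma(\C_p)\geq0)$.

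\textbf{Lower bound.} Apply Proposition \ref{key} with $x_j=q(m_0-2j)/m_0$. To estimate $\Gamma$, put $s=m_0-2j-1$ and $u=s/(m_0+1)$. Then
\[
\binom{m_0}{j}=\frac{1-u}{2}\binom{m_0+1}{j+1},\qquad\binom{m_0}{j+1}=\frac{1+u}{2}\binom{m_0+1}{j+1}.
\]
Also $x_j=q(s+1)/m_0$ and $x_{j+1}=q(s-1)/m_0$; we may use these formulas at $j=-1$ and $j=m_0$ too, since the extra values are multiplied by $0$. A direct computation gives
\[
a_j(1-u)-b_{j+1}(1+u)=\frac{4q^2s}{m_0^2}-\frac{2q^2s(s^2+1)}{m_0^2(m_0+1)}.
\]
Under the weights $2^{-m_0-1}\binom{m_0+1}{j+1}$, the number $s$ is distributed as a sum of $m_0+1$ random signs. So $\Gamma=O(2^nn^{-3/2})$, and $\E\,g(\A,\B)=O(2^nn^{-8/7})$. This remains true if $\emptyset$ is always put in $\A$.

Now work in the space of real functions on the subsets of $[n-1]$, modulo constants. Consider the list consisting of the functions $\zeta_S(T)=\mathbf 1[S\subseteq T]$ for $S\neq\emptyset$ and all the unit vectors $\eta_T$. Lemma \ref{reduction}(i) identifies collections $\C$ with pairs $(\A,\B)$ such that $\emptyset\in\A$. These in turn correspond bijectively to sublists
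\[
R=\{\zeta_S:\emptyset\neq S\in\A\}\cup\{\eta_T:T\notin\B\}.
\]
The space has dimension $2^{n-1}-1$. Since the column of $\emptyset$ is the constant function,
\[
|R|=|\A|-1+2^{n-1}-|\B|,\qquad\rank R=2^{n-1}-|\B|+\rank Z(\A,\B)-1.
\]
So $\partial(R)=g(\A,\B)$. In particular, if $R$ is a basis then $\C$ has full span.

Let $\mu$ be the law of $R$ induced by $\C_p$, and $\nu$ the law induced by Proposition \ref{key} with $\emptyset$ put in $\A$. The relative entropies of coins of bias $p+x$ and $p-x$, with respect to a coin of bias $p$, add up to $x^2/q+O(x^4)$ for $|x|\leq q$. Hence
\[
H(\nu\,|\,\mu)\leq2^t\sum_j\binom{m_0}{j}\left(\frac{x_j^2}{q}+O(x_j^4)\right)=\frac{q2^{n-1}}{m_0}+O(2^nn^{-2}).
\]
Since $1/m_0=1/n+O(n^{-8/7})$, Lemma \ref{bases} gives
\[
-\log\Prob(\C_p\text{ has full span})\leq\frac{q2^{n-1}}{n}+O(2^nn^{-8/7}),
\]
as required.
\end{proof}

\subsection{Proof of Theorem \ref{distance}}

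\begin{proof}
Take expectations in (\ref{hall}) with $k=\lfloor n/2\rfloor$. Complementation matches the sets of size greater than $k$ with those of size less than $n-k$, and every set but $\emptyset$ is present with probability $p$. So $\E\df(\C_p)\geq q\binom{n}{\lfloor n/2\rfloor}-1$.

For the upper bound apply Proposition \ref{key} with all $x_j=0$. The law of $(\A,\B)$ then does not depend on the labeling. Once $\emptyset$ is put in $\A$, it is the law of the pair that Lemma \ref{reduction}(i) associates with $\C_p$. The sum defining $\Gamma$ telescopes on each side of the middle, and Stirling's formula gives
\[
\Gamma=2^{t+1}q\binom{m_0}{\lfloor m_0/2\rfloor}=\left(1+O(t/n)\right)q\binom{n}{\lfloor n/2\rfloor}.
\]
Thus $\E\df(\C_p)=\left(1+O(n^{-1/7})\right)q\binom{n}{\lfloor n/2\rfloor}$.

Finally, each of the $2^n-1$ independent choices changes the deficiency by at most $1$. By the bounded differences inequality \cite{McDiarmid}, $\df(\C_p)$ differs from its mean by more than $2^{3n/4}$ with probability at most $2\exp(-2^{n/2})$.
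\end{proof}

\begin{thebibliography}{99}

\bibitem{BS}Barvinok, A. and A. Samorodnitsky (2001). The distance approach to approximate combinatorial counting. \emph{Geometric and Functional Analysis} 11, 871--899.

\bibitem{Crapo}Crapo, H. H. (1969). The Tutte polynomial. \emph{Aequationes Mathematicae} 3, 211--229.

\bibitem{Dubey}Dubey, P. (2024). Game representations and extensions of the Shapley value. arXiv:2401.09845.

\bibitem{Edmonds}Edmonds, J. (1971). Matroids and the greedy algorithm. \emph{Mathematical Programming} 1, 127--136.

\bibitem{Gottlieb}Gottlieb, D. H. (1966). A certain class of incidence matrices. \emph{Proceedings of the American Mathematical Society} 17, 1233--1237.

\bibitem{GPS}Grosu, C., Y. Person and T. Szab\'o (2013). On the rank of higher inclusion matrices. arXiv:1306.2197.

\bibitem{HN}Harder, G. and M. S. Narasimhan (1975). On the cohomology groups of moduli spaces of vector bundles on curves. \emph{Mathematische Annalen} 212, 215--248.

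\bibitem{Keevash}Keevash, P. (2008). Shadows and intersections: stability and new proofs. arXiv:0806.2023.

\bibitem{Kleitman}Kleitman, D. (1969). On Dedekind's problem: the number of monotone Boolean functions. \emph{Proceedings of the American Mathematical Society} 21, 677--682.

\bibitem{Knill}Knill, O. (2019). The energy of a simplicial complex. arXiv:1907.03369.

\bibitem{Kudekar}Kudekar, S., S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke (2016). Reed--Muller codes achieve capacity on erasure channels. arXiv:1601.04689.

\bibitem{McDiarmid}McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.

\bibitem{Myerson}Myerson, R. B. (1977). Graphs and cooperation in games. \emph{Mathematics of Operations Research} 2, 225--229.

\bibitem{Plaza}Plaza, R. and Q. Xiang (2016). Resilience of ranks of higher inclusion matrices. arXiv:1612.08124.

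\bibitem{Rossignol}Rossignol, R. (2006). Threshold for monotone symmetric properties through a logarithmic Sobolev inequality. \emph{Annals of Probability} 34, 1707--1725.

\bibitem{Shapley}Shapley, L. S. (1953). A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, Princeton University Press, 307--317.

\end{thebibliography}

\end{document}
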